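# Optimal Regret for Shannon Entropy Regularized Neural Contextual Bandits with a Few Reward Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Lee et al. bounded the regret of Shannon entropy regularized neural contextual bandits (SERN) by $O(T/\ln T)$, assuming a reward gap and a reward network with expected absolute error $O(n^{-1/2})$ after $n$ samples. In this paper, we determine the regret that this error bound permits. We apply the same softmax policy to a randomized score computed from $m\ge2$ networks per arm. With a reward gap, the regret is $O(T^{2/(m+2)})$, with an extra logarithm for $m=2$. We prove that this exponent is optimal for every $m$. Without a gap, two networks give $\tilde O(\sqrt T)$ regret, whereas one network forces $\Omega(T^{2/3})$. For $K$ arms, about $\ln K$ networks give $O(\sqrt{KT\ln K})$ regret, which is optimal among all algorithms.**

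## I. Introduction

A robot that learns to grasp online selects a pose from a depth image and observes only the outcome of that pose. Lee et al. [1] modeled this task as a contextual bandit and proposed SERN, which samples from a softmax distribution over the predictions of a reward network. Their analysis allows arbitrary contexts and biased predictions. Its statistical input is a first-moment bound: after $n$ samples of an arm, the expected absolute error at each context is at most $\beta/\sqrt{n+1}$.

Their main result [1, Theorems 4 and 5] is a regret bound of order $T/\ln T$. It requires a reward gap $\Delta$, and one of its terms contains the factor $\exp(\beta^2/\Delta^2)$. The slow rate comes from a regularization coefficient of order $1/\ln T$, which keeps every arm explored.

A first-moment bound makes it hard to explore less. A network may badly overrate a poor arm at a fraction $n^{-1/2}$ of the contexts. With probability of order $n^{-1/2}$, it may also underrate the best arm everywhere, so that the arm receives no further data. Confidence intervals that exclude both events are usually obtained from a median of about $\ln T$ independent networks per arm.

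In this paper, we find what is possible with any given number $m$ of networks. We propose ensemble SERN (E-SERN), and we prove lower bounds for all learners that consult at most $m$ networks per arm in a round. Table I summarizes the results. The exponent of $T$ is settled in every case.

| Networks per arm | Gap at least $\Delta\le1/4$ | No gap assumption |
|---|---|---|
| $m=1$ | $K(\beta T)^{2/3}$ | $K(\beta T)^{2/3}$ |
| $m=2$ | $K\beta\sqrt T$ † | $K\beta\sqrt T$ † |
| $m=3$ | $K\beta^{6/5}T^{2/5}$ for constant $\Delta$ | between $K^{5/6}\beta\sqrt T$ and $K\beta\sqrt T$ † |
| fixed $m\ge4$ († if $m=4$) | $\frac{K\beta^2}{\Delta}\big(\frac{T\Delta^2}{\beta^2}\big)^{2/(m+2)}$ | $\beta K^{1/m}\sqrt{KT}$ |
| unrestricted | $\frac{K\beta^2}{\Delta}\ln\frac{T\Delta^2}{\beta^2}$ | $\beta\sqrt{KT\ln K}$ |

TABLE I: Order of the minimax regret for large $T$. The mark † means up to powers of $\ln T$.

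## II. Related Work

### A. Contextual Bandits with a Reward Estimator

SquareCB [2], FALCON [3], and a recent extension [4] reduce contextual bandits to regression. They obtain $\sqrt T$ regret when the squared error decays as $1/n$. The assumption of [1] guarantees only a squared error of order $n^{-1/2}$, and at that rate these reductions give $T^{3/4}$. Analyses of wide networks [5], [6] use the structure of the model, which is not available here. Uniform exploration followed by greedy play, as in [7], gives $T^{2/3}$ and supplies the upper bound for $m=1$. Limitations of softmax exploration with monotone schedules were established in [8].

### B. Exploration with Several Estimators

The closest technique is the robust UCB method of Bubeck et al. [9], which takes a median over about $\ln T$ blocks of data. Applied to networks, it leads to regret $O(K\beta^2\ln T/\Delta)$ and $O(\beta\sqrt{KT\ln T})$. We therefore do not claim logarithmic regret with $\ln T$ networks as new.

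For a fixed $m$, however, the median has an error tail of order only $\lceil m/2\rceil$, which leads to the exponent $2/(\lceil m/2\rceil+2)$. Our exponent is $2/(m+2)$. We also replace $\ln T$ by the optimal $\ln K$ in the gap-free bound. Recent guarantees for ensemble exploration, such as [10] for linear bandits and [11] for Markov decision processes, concern particular estimators rather than a black box with a first-moment bound.

Several of our ingredients come from earlier work. Selecting among independent estimates by their mutual distances appears in [12], and the minimum of two critics is used in [13]. Our score multiplies independent e-values [14] and divides by a uniform variable, as in the randomized Markov inequality [15]. The bonus is a polynomial analogue of that of MOSS [16]. Inequality (7) below adapts the ratio argument of Agrawal and Goyal [17].

## III. Background and Problem Formulation

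### A. Contextual Bandit Problem

There are $K\ge2$ arms and $T$ rounds. The contexts $s_1,\dots,s_T$ are arbitrary and fixed before play. In round $t$, the learner sees $s_t$ and pulls an arm $a_t$. It receives a reward in $[0,1]$, drawn independently of the past from a law that depends on $(s_t,a_t)$ and has mean $r_{a_t}(s_t)$.

Fix a best arm $a_t^\star$ for each round, and let $r_t^\star$ be its mean. The gap of round $t$ and the expected cumulative regret are
$$g_t=r_t^\star-\max_{a\ne a_t^\star}r_a(s_t),\qquad \mathcal R_T=\sum_{t=1}^T\mathbb E\,[r_t^\star-r_{a_t}(s_t)].$$

### B. Problem Formulation

As in the analysis of [1], each arm has its own estimators. A *training routine* takes samples of one arm and returns a real function of the context, which we call a network. Each call may use fresh internal randomness.

An *$m$-query learner* may call the routine any number of times, on any subsets of the samples it has collected for an arm. Before acting in round $t$, it evaluates at most $m$ networks of each arm at $s_t$. It has no other access to the networks or the routine. SERN, in the form analyzed in [1], is a 1-query learner.

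## IV. Ensemble SERN Algorithm

### A. Shannon Entropy Regularization

Given scores $Y_{t,a}$ and the Shannon entropy $S$, we use the policy of [1]:
$$\pi_t=\arg\max_\pi\{\mathbb E_{a\sim\pi}[Y_{t,a}]+\alpha S(\pi)\}.\tag{1}$$
The maximum equals $F_t=\alpha\ln\sum_a e^{Y_{t,a}/\alpha}\ge\max_aY_{t,a}$, and $\pi_t(a)=e^{(Y_{t,a}-F_t)/\alpha}$.

The coefficient $\alpha$ must be small. Even with exact scores, two arms with gap $\alpha$ incur regret $\alpha T/(1+e)$. We therefore let the scores carry the exploration.

### B. Randomized Score and Staged Training

Let $f_1,\dots,f_m$ be predictions of one mean, let $0<\varepsilon\le b$, and let $U$ be uniform on $(0,1]$. Define
$$\tilde f=\min_{j}\Big\{f_j+\frac{G_j^2}{b\,U^{2/m}}\Big\},\qquad G_j=\prod_{i=1}^m\big(\varepsilon+|f_i-f_j|\big)^{1/m}.\tag{2}$$
This rule favors low predictions, but it penalizes a prediction that is far from the others. The variable $U$ gives every low prediction some chance of being overruled.

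Each arm passes through stages $k=0,1,\dots$, and stage $k$ lasts for $n_k$ pulls of that arm. Set
$$n_k=m2^k,\qquad \varepsilon_k=\beta\sqrt{2m/n_k},\qquad b_k=\varepsilon_k(2T/n_k)^{1/m},\qquad w_k=32b_k.$$

**Algorithm 1** Ensemble SERN (E-SERN)

Input: $T$, $\beta$, an integer $m$ with $2\le m\le T$, and $0<\alpha\le\beta/\sqrt T$.

Put every arm in stage 0, with $m$ networks obtained by calling the routine on no data. For $t=1,\dots,T$:

1. For each arm $a$, in its current stage $k$, evaluate its $m$ networks at $s_t$. Compute $\tilde f$ by (2) with $(\varepsilon_k,b_k)$ and a fresh $U_{t,a}$. Set $Y_{t,a}=\tilde f+2w_k$.
2. Pull $a_t\sim\pi_t$ from (1) and store the sample.
3. If $a_t$ has completed its stage $k$, split the $n_k$ samples of that stage into $m$ consecutive blocks of equal size. Train one network on each block, replace the old networks of $a_t$, and move it to stage $k+1$.

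E-SERN is an $m$-query learner. It stores $m$ networks per arm and calls the routine $O(Km\ln T)$ times.

## V. Theoretical Analysis

This section states the results and explains their roles. Complete proofs follow in the supplementary material. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### A. Assumption

**Assumption 1** (Reward Gap). *For some $\Delta>0$, we have $g_t\ge\Delta$ for all $t$.*

**Assumption 2** (Error Bound). *There is a known $\beta\ge1$ with the following property. For every arm $a$, every $n\ge0$, and every fixed list of $n$ contexts, the network $f$ trained on independent samples of $a$ at those contexts satisfies*
$$\mathbb E|f(s)-r_a(s)|\le\beta/\sqrt{n+1}\quad\text{for all }s.$$

These are Assumptions 1 and 3 of [1], with the latter read as a property of the training routine. We need it only for fixed lists, and not for adaptively chosen lists or random sample sizes. The exact minimization condition [1, Assumption 2] is not used. Unlike SERN, our algorithm takes $\beta$ as an input.

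Assumption 2 is strong, since it asks for accuracy away from the training contexts. We inherit it and do not verify it for a particular architecture. It is in force throughout, while Assumption 1 is used only where stated.

The first result describes the score.

**Theorem 1.** *Let $m\ge2$, and let $f_1,\dots,f_m,U$ be independent with $\mathbb E|f_j-r|\le\varepsilon\le b$. Put $w=32b$.*

*(a) For $y\ge b$, we have $\mathbb P(\tilde f>r+y)\le2(\varepsilon/b)^m(w/y)^{m/2}$.*

*(b) For $y>0$, there is a positive function $Z$ of $(f_j-r)_{j\le m}$ such that $U\le1/Z$ implies $\tilde f\ge r-y$. Moreover, $\mathbb P(Z>u)\le\Psi(u)$ for all $u>0$, where $\Psi$ is nonincreasing, depends only on $(m,\varepsilon,b,y)$, and satisfies $\int_0^\infty\Psi(u)\,du\le2(w/y)^{m/2}$.*

By (a), overestimation has probability of order $\varepsilon^m$, as if all $m$ networks had to fail. Underestimation is more likely, but (b) controls the number of draws of $U$ needed to recover from it.

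### B. Exploration Ratio

Define
$$\nu=\frac{2m}{m+2},\qquad \delta=32\beta\sqrt{m/T},\qquad \bar n(y)=2T(\delta/y)^\nu.$$
Then $n_k=\bar n(w_k)$, so $\bar n(y)$ is the stage length at which the width equals $y$. Let $\lambda=\ln T$ if $m=2$, and $\lambda=1$ otherwise.

**Theorem 2.** *For $y>0$, let $I(y)$ be the expected number of rounds with $F_t\ge r_{a_t}(s_t)+y$. Then $I(y)\le C\lambda K\bar n(y)$.*

Call round $t$ *missed* if $a_t\ne a_t^\star$. The next theorem relates missed rounds to rounds in which $F_t$ is too low.

**Theorem 3.** *Fix an arm $a$, a stage $k$, and a deterministic set $\mathcal T$ of rounds with $a_t^\star=a$. Among the rounds of $\mathcal T$ played while $a$ is in stage $k$, let $D$ count the missed ones, and let $X(y)$ count those with $F_t<r_t^\star+2w_k-y$. For all $y>0$ and $0<\theta\le1/2$,*
$$\mathbb E X(y)\le\frac{2n_k}{\theta}\Big(\frac{w_k}{y}\Big)^{m/2}+4\theta\,\mathbb ED.$$

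The difficulty is that bad networks prolong their own stage, so its length is correlated with their errors. The proof handles this dependence with a threshold on $Z$ that grows with the age of the stage. Theorems 2 and 3 together bound the number of mistakes.

**Theorem 4.** *For every $g>0$, the expected number of missed rounds with $g_t\ge g$ is at most $C\lambda K\bar n(g)$.*

### C. Upper Bounds for Expected Cumulative Regret

**Theorem 5.** *E-SERN satisfies the following bounds.*

*(a) For every $m\ge2$, under Assumption 1,*
$$\mathcal R_T\le C\lambda K\,(m\beta^2/\Delta^2)^{\frac m{m+2}}\;T^{\frac2{m+2}}.$$

*(b) For $m\ge5$,*
$$\mathcal R_T\le C\,\frac{Km\beta^2}{\Delta}\Big(\frac{T\Delta^2}{m\beta^2}\Big)^{\frac2{m+2}}\qquad\text{and}\qquad\mathcal R_T\le C\beta K^{1/m}\sqrt{mKT}.$$
*Only the first inequality needs Assumption 1. Both hold for $m=4$ with an extra factor $\ln T$.*

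*(c) For $m=2$, without Assumption 1, $\mathcal R_T\le CK\beta\sqrt T\ln^3T$.*

The algorithm does not use $\Delta$. Compared with [1], the rate improves by a power of $T$, the dependence on $\beta/\Delta$ is polynomial, and the gap is no longer needed for the no regret property.

Two choices of $m$ in (b) give the last row of Table I. The choice $m=\max\{5,\lceil\ln K\rceil\}$ yields $\mathcal R_T\le C\beta\sqrt{KT\ln K}$. When $T\Delta^2\ge\beta^2$, the choice $m=\max\{5,\lceil\ln(1+T\Delta^2/\beta^2)\rceil\}$ yields $\mathcal R_T\le C(K\beta^2/\Delta)\ln(1+T\Delta^2/\beta^2)$. If $\Delta$ is unknown, $m=\max\{5,\lceil\ln T\rceil\}$ yields $CK\beta^2\ln T/\Delta$.

For $m=1$, pull each arm $n$ times, train once, and then play greedily. A greedy round costs at most the sum of the $K$ absolute errors. Hence $\mathcal R_T\le Kn+KT\beta/\sqrt{n+1}$, which is $O(K(\beta T)^{2/3})$ for $n=\lceil(\beta T)^{2/3}\rceil$.

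### D. Lower Bounds for Expected Cumulative Regret

**Theorem 6.** *Let $T\ge4K$, $\beta\ge1$, and $0<\Delta\le1/4$.*

*(a) For every $m\ge1$ and every $m$-query learner, there are an instance with binary rewards and a routine satisfying Assumptions 1 and 2 such that*
$$\mathcal R_T\ge c\min\Big\{T\Delta,\ \frac{K\beta^2}{\Delta}\Big(\frac{T\Delta^2}{\beta^2}\Big)^{\frac2{m+2}}\Big\}.$$

*(b) For every learner, even one that knows the routine, there are an instance and a routine satisfying Assumptions 1 and 2 such that*
$$\mathcal R_T\ge c\min\Big\{T\Delta,\ \frac{K\beta^2}{\Delta}\ln\Big(1+\frac{T\Delta^2}{\beta^2}\Big)\Big\}.$$

In the hard instances, an arm is best in a small share of the rounds, and its networks unanimously overrate it about equally often. The learner must either confuse the two cases or pay for more data.

For large $T$, taking $\Delta=\beta K^{1/m}\sqrt{K/T}$ in (a) gives $c\beta K^{1/m}\sqrt{KT}$. Taking $\Delta=\beta\sqrt{K\ln K/T}$ in (b) gives $c\beta\sqrt{KT\ln K}$. Finally, $m=1$ and $\Delta=1/4$ give $cK(\beta T)^{2/3}$. In particular, no schedule for $\alpha$ brings the single-network SERN below $T^{2/3}$ under these assumptions.

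## VI. Conclusion

We have improved the $O(T/\ln T)$ guarantee of [1] by changing the score passed to the entropy regularized policy. With a gap, the optimal exponent for $m$ networks per arm is $2/(m+2)$. Without a gap, two networks are necessary and sufficient for $\tilde O(\sqrt T)$ regret. For $m\ge5$, the upper and lower bounds agree in $T$, $K$, $\beta$, and $\Delta$ up to a factor $O(m)$. The logarithmic factors for $m\in\{2,4\}$ remain open. For $m=3$, so do the dependence on $\Delta$ and the gap-free dependence on $K$.

## References

[1] K. Lee, J. Choy, Y. Choi, H. Kee, and S. Oh, "No-regret Shannon entropy regularized neural contextual bandit online learning for robotic grasping," in *IROS*, 2020.

[2] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *ICML*, 2020.

[3] D. Simchi-Levi and Y. Xu, "Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability," *Mathematics of Operations Research*, 2022.

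[4] H. Qin and C. Zhang, "Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits," arXiv:2602.09456, 2026.

[5] D. Zhou, L. Li, and Q. Gu, "Neural contextual bandits with UCB-based exploration," in *ICML*, 2020.

[6] R. Deb et al., "Contextual bandits with online neural regression," in *ICLR*, 2024.

[7] J. Langford and T. Zhang, "The epoch-greedy algorithm for contextual multi-armed bandits," in *NeurIPS*, 2007.

[8] N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu, "Boltzmann exploration done right," in *NeurIPS*, 2017.

[9] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, 2013.

[10] D. Janz, A. Akhavan, and C. Szepesvári, "Sharp analysis of linear ensemble sampling," arXiv:2602.08026, 2026.

[11] A. Cassel and A. Rosenberg, "Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning," arXiv:2606.20107, 2026.

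[12] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *Journal of Machine Learning Research*, 2016.

[13] S. Fujimoto, H. van Hoof, and D. Meger, "Addressing function approximation error in actor-critic methods," in *ICML*, 2018.

[14] V. Vovk and R. Wang, "E-values: Calibration, combination, and applications," *Annals of Statistics*, 2021.

[15] A. Ramdas and T. Manole, "Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities," arXiv:2304.02611, 2023.

[16] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[17] S. Agrawal and N. Goyal, "Further optimal regret bounds for Thompson sampling," in *AISTATS*, 2013.

## Supplementary Material

### A. Two Preliminary Facts

*Independence.* Rewards enter E-SERN only through training. We may therefore draw the rewards of a stage at the moment it ends, without changing the law of the process. Given everything generated before that moment, the training contexts are fixed and the $m$ blocks have independent rewards. Since $\beta/\sqrt{2^{k-1}+1}\le\varepsilon_k$ for $k\ge1$ and $\beta\le\varepsilon_0$, Assumption 2 gives the following property.

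**(P)** Given everything generated before they are trained, the $m$ networks used by arm $a$ in stage $k$ are independent. Each has expected absolute error at most $\varepsilon_k$ at every context.

We take the initial networks to be generated one arm at a time. Let $\mathcal H_t$ contain everything generated by the end of round $t$, including networks trained in that round.

*A sum over stages.* Stage $k$ can be used only if $m(2^k-1)<T$, which implies $n_k<2T$. We consider only these stages. There are at most $\log_2(2T)$ of them, and they satisfy $\varepsilon_k\le b_k$ and $w_k=\delta(2T/n_k)^{1/\nu}\ge\delta$. For all $y>0$,
$$\sum_kn_k\min\{1,(w_k/y)^{m/2}\}\le C\lambda\,\bar n(y).\tag{3}$$
Indeed, the terms with $w_k>y$ double with $k$ and are smaller than $\bar n(y)$. Each remaining term equals $\bar n(y)(w_k/y)^{m/2-\nu}\le\bar n(y)$, and consecutive ones have ratio $2^{-(m-2)/4}$. This ratio is at most $2^{-1/4}$ for $m\ge3$. For $m=2$, we use the bound on the number of stages.

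### B. Proof of Theorem 1

(a) Put $e_i=|f_i-r|$ and $\Gamma=\prod_i(1+e_i/\varepsilon)^{1/m}$. Independence gives $\mathbb E\Gamma^m\le2^m$. Let $j$ minimize $e_j$. Then $e_j\le\varepsilon\Gamma$. Also $|f_i-f_j|\le2e_i$ for all $i$, so $G_j\le2\varepsilon\Gamma$. Therefore
$$\tilde f-r\le\varepsilon\Gamma+\frac{4\varepsilon^2\Gamma^2}{b\,U^{2/m}}.\tag{4}$$
By Markov's inequality and $y\ge b$, the first term exceeds $y/2$ with probability at most
$$(4\varepsilon/y)^m\le(\varepsilon/b)^m(16b/y)^{m/2}.$$
The second term exceeds $y/2$ only if $U<(8\varepsilon^2/(by))^{m/2}\Gamma^m$. This has probability at most
$$(32\varepsilon^2/(by))^{m/2}=(\varepsilon/b)^m(w/y)^{m/2}.$$
Adding the two bounds proves (a).

(b) Let $\mathcal X=\{y/2,y,2y,\dots\}$ and $\kappa(x)=\#\{i:f_i<r-x\}$. Define
$$Z=\sup_{x\in\mathcal X}\,(4b/x)^{m/2}(x/\varepsilon)^{\kappa(x)}.\tag{5}$$
This is finite because $\kappa(x)=0$ for large $x$.

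Suppose that $\tilde f<r-y$. Let $j$ attain the minimum in (2), and put $d=r-f_j$. Then $d>y$ and $G_j^2/(bU^{2/m})<d$. Choose $x\in\mathcal X$ with $2x\le d<4x$. Every $f_i\ge r-x$ is at distance at least $x$ from $f_j$, so $G_j^m\ge\varepsilon^{\kappa(x)}x^{m-\kappa(x)}$. It follows that
$$1/U<(4bx)^{m/2}/G_j^m\le Z,$$
which proves the first claim.

Markov's inequality and independence give $\mathbb P(\kappa(x)=\ell)\le\binom m\ell(\varepsilon/x)^\ell$. Thus $\mathbb P(Z>u)\le\Psi(u)$ for
$$\Psi(u)=\sum_{x\in\mathcal X}\sum_{\ell=0}^m\binom m\ell\Big(\frac\varepsilon x\Big)^\ell\,\mathbf 1\Big\{\Big(\frac{4b}x\Big)^{m/2}\Big(\frac x\varepsilon\Big)^\ell>u\Big\}.\tag{6}$$
This function is nonincreasing. Its integral is $\sum_{x\in\mathcal X}2^m(4b/x)^{m/2}\le2(32b/y)^{m/2}$. ∎

### C. Proof of Theorem 2

A round counted by $I(y)$ has either $F_t-Y_{t,a_t}\ge y/2$ or $Y_{t,a_t}>r_{a_t}(s_t)+y/2$.

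Since $\pi_t(a)=e^{(Y_{t,a}-F_t)/\alpha}$, the first event has probability at most $Ke^{-y/(2\alpha)}$. We have $e^{-u}\le u^{-\nu}$ for $u>0$ and $1\le\nu\le2$, and also $2\alpha\le\delta$. These rounds therefore contribute at most $K\bar n(y)$.

For the second event, fix the pulled arm $a$ and its stage $k$. There are at most $n_k$ such rounds. If $w_k\le y/8$, the event requires $\tilde f>r_a(s_t)+y/4$, where $\tilde f$ is computed from the stage-$k$ networks and $U_{t,a}$. For a fixed $t$, apply (P) and Theorem 1(a) with $(\varepsilon_k/b_k)^m=n_k/(2T)$. The probability that these networks are trained before round $t$ and give such a value is at most $(n_k/T)(4w_k/y)^{m/2}$.

The pair $(a,k)$ thus contributes at most $n_k\min\{1,(8w_k/y)^{m/2}\}$. Sum over $a$ and $k$, and use (3) with $\bar n(y/8)\le64\bar n(y)$. ∎

### D. Proof of Theorem 3

Write $n=n_k$ and $w=w_k$. Condition on everything generated before the stage-$k$ networks of $a$ are trained. If they are never trained, both counts are zero.

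Let $t_1<t_2<\cdots$ be the remaining rounds of $\mathcal T$, which are now fixed. Those played in stage $k$ are $t_1,\dots,t_L$ for a random $L$. For every $i$, let $Z_i$ be the variable of Theorem 1(b) for the stage-$k$ networks at $s_{t_i}$. By (P), $\mathbb P(Z_i>u)\le\Psi(u)$, with the same $\Psi$ for all $i$. Both $Z_i$ and the event $\{i\le L\}$ are determined by $\mathcal H_{t_i-1}$.

Fix $t=t_i$, work on $\{i\le L\}$, and write $\mathbb P_i$ for probability given $\mathcal H_{t-1}$. Put $v=r_t^\star+2w-y$ and
$$Q=\Big\{\sum_{a'\ne a}e^{Y_{t,a'}/\alpha}<e^{v/\alpha}\Big\}.$$
The event $F_t<v$ implies both $Q$ and $Y_{t,a}<v$. By Theorem 1(b), $U_{t,a}\le1/Z_i$ implies $Y_{t,a}\ge v$. Hence $F_t<v$ is impossible when $Z_i\le1$.

Suppose that $Z_i>1$. Under $\mathbb P_i$, the event $Q$ is independent of $U_{t,a}$. On $Q\cap\{U_{t,a}\le1/Z_i\}$, we have $\pi_t(a)\ge1/2$. Thus $\mathbb P_i(a_t=a)\ge\mathbb P_i(Q)/(2Z_i)$. In both cases,
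$$\mathbb P_i(F_t<v)\le2Z_i\mathbf 1\{Z_i>1\}\,\mathbb P_i(a_t=a).\tag{7}$$
With the threshold $u_i=\theta i/n$, this gives
$$\mathbb P_i(F_t<v)\le\mathbf 1\{Z_i>u_i\}+2u_i\mathbf 1\{u_i>1\}\,\mathbb P_i(a_t=a).$$
Multiply by $\mathbf 1\{i\le L\}$, sum over $i$, and take expectations:
$$\mathbb EX(y)\le\sum_{i\ge1}\Psi(\theta i/n)+2\,\mathbb E\sum_{i\le L}u_i\mathbf 1\{u_i>1\}\mathbf 1\{a_{t_i}=a\}.$$

Since $\Psi$ is nonincreasing, the first sum is at most $(n/\theta)\int_0^\infty\Psi\le(2n/\theta)(w/y)^{m/2}$.

The stage contains at most $n$ pulls of $a$, so the second sum is at most $\theta L\,\mathbf 1\{L>n/\theta\}$. If $L>n/\theta\ge2n$, then $D\ge L-n\ge L/2$. The second sum is therefore at most $2\theta D$. Averaging over the initial conditioning completes the proof. ∎

### E. Proof of Theorem 4

We first allow any $g\ge0$. For each arm $a$, apply Theorem 3 to $\mathcal T=\{t:a_t^\star=a,\ g_t\ge g\}$. Let $D_k$ and $X_k(y)$ be the sums over $a$ of $\mathbb ED$ and $\mathbb EX(y)$. Then
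$$X_k(y)\le\frac{2Kn_k}{\theta}\Big(\frac{w_k}y\Big)^{m/2}+4\theta D_k.\tag{8}$$
Let $I_k(y)$ be the part of $I(y)$ from rounds in which $a_t^\star$ is in stage $k$, so that $\sum_kI_k(y)=I(y)$.

Take $y=w_k+g/2$. A missed round counted by $D_k$ has $r_{a_t}(s_t)\le r_t^\star-g$. Either it is counted by $X_k(y)$, or
$$F_t\ge r_t^\star+w_k-g/2\ge r_{a_t}(s_t)+y.$$
Hence $D_k\le X_k(y)+I_k(y)$. Using (8) with $\theta=1/8$ and rearranging gives
$$D_k\le32Kn_k\Big(\frac{w_k}{w_k+g/2}\Big)^{m/2}+2I_k(w_k+g/2).\tag{9}$$
For $g>0$, sum over $k$. By (3) and Theorem 2,
$$\sum_kD_k\le C\lambda K\bar n(g/2)+2I(g/2)\le C\lambda K\bar n(g).\qquad∎$$

### F. Proof of Theorem 5

(a) Only missed rounds incur regret, and each costs at most 1. Apply Theorem 4 with $g=\Delta$.

(b) Let $m\ge4$, so that $\nu\ge4/3$ and $\lambda=1$. We use the notation of the preceding proof. For the first inequality, take $g=x=\Delta$. For the second, take $g=0$ and $x=\delta(2K)^{1/\nu}$, so that $K\bar n(x)=T$.

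In both cases every missed round is counted by some $D_k$, and
$$\sum_kD_k\le CK\bar n(x),\qquad D_k\le CKn_k.\tag{10}$$
The left bound follows from Theorem 4 in the first case, and from $\sum_kD_k\le T$ in the second. The right bound follows from (9), Theorem 2, and $\bar n(w_k)=n_k$.

The regret of a missed round is at most
$$(F_t-r_{a_t}(s_t))_++\min\{1,(r_t^\star-F_t)_+\}.$$
By (10) and Theorem 2, the expected sum of the first term over missed rounds is at most
$$x\sum_kD_k+\int_x^\infty I(y)\,dy\le CKx\bar n(x).$$

For the second term, put $y_k=\max\{w_k,x\}$. If $a_t^\star$ is in stage $k$ and $r_t^\star-F_t>y$, then round $t$ is counted by $X_k(y)$. The expected sum of the second term is therefore at most
$$\sum_k\Big[y_kD_k+\int_{y_k}^{\max\{1,y_k\}}X_k(y)\,dy\Big].\tag{11}$$
For $y\ge y_k$, use (8) with $\theta=\frac12(y_k/y)^{m/4}$ to get
$$X_k(y)\le\big[4Kn_k(w_k/y_k)^{m/2}+2D_k\big](y_k/y)^{m/4}.$$
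The integral of $(y_k/y)^{m/4}$ over the range in (11) is at most $4y_k$ for $m\ge5$. For $m=4$, it is at most $y_k\ln T$, since $y_k\ge\delta\ge1/T$. Apart from this logarithm, (11) is at most
$$C\sum_ky_k\big[Kn_k(w_k/y_k)^{m/2}+D_k\big].$$

The stages with $w_k\le x$ contribute at most $CKx\bar n(x)$, by (3) and (10). By (10), each stage with $w_k>x$ contributes at most $CKw_kn_k$. For these stages, $w_kn_k=w_k\bar n(w_k)\le x\bar n(x)$, and $w_kn_k$ grows with $k$ by the factor $2^{1-1/\nu}\ge2^{1/4}$. Their total is also at most $CKx\bar n(x)$.

Thus $\mathcal R_T\le CKx\bar n(x)$, with an extra factor $\ln T$ for $m=4$. Substituting the two values of $x$ gives the two inequalities.

(c) For $m=2$, we have $\bar n(y)=64\beta\sqrt{2T}/y$. Fix $y>0$. A round with regret greater than $3y$ is of at least one of three kinds:

1. It is missed and $g_t\ge y$.
2. It has $F_t\ge r_{a_t}(s_t)+y$.
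3. It has $g_t<y$ and $F_t<r_t^\star-2y$.

By Theorems 4 and 2, the expected number of rounds of the first two kinds is at most $CK\beta\sqrt T\ln T/y$.

For the third kind, fix $t$ with $g_t<y$, and fix two distinct arms $a,a'$ whose means at $s_t$ exceed $r_t^\star-y$. If $F_t<r_t^\star-2y$, both scores are more than $y$ below the corresponding means.

Let $E_{a,k}$ be the event that the stage-$k$ networks of $a$ are trained and one of them predicts less than $r_a(s_t)-y-2w_k$ at $s_t$. Since $\tilde f\ge\min_jf_j$, a round of the third kind requires $E_{a,k}\cap E_{a',k'}$ for some $k,k'$.

By (P), the probability of $E_{a,k}$ given everything generated before that training is at most
$$\frac{2\varepsilon_k}{y+2w_k}\le\frac{\varepsilon_k}{\sqrt{2yw_k}}\le q:=\Big(\frac{\beta}{y\sqrt T}\Big)^{1/2},$$
because $\varepsilon_k^2/w_k=\beta/(16\sqrt{2T})$. Split according to which arm's networks are trained first, and condition just before the later training. This gives $\mathbb P(E_{a,k}\cap E_{a',k'})\le2q^2$. Summing over $t$, $k$, and $k'$ bounds the expected number of rounds of the third kind by $C\beta\sqrt T\ln^2T/y$.

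The expected number of rounds with regret greater than $z$ is therefore at most $CK\beta\sqrt T\ln^2T/z$. Integrate over $z\in[1/T,1]$. The range $z<1/T$ adds at most 1. ∎

### G. Proof of Theorem 6

*A common family.* Let $n$ be an integer with $2\le n\le T/K$, chosen below, and put $p=n/(4T)$. Let $s_t=t$. Draw independent $J_t\in\{0,1,\dots,K-1\}$ with $\mathbb P(J_t=a)=p$ for $1\le a<K$.

Arm $K$ always has mean $1/2$, and the routine predicts it exactly. An arm $a<K$ has mean $1/2+\Delta$ at context $t$ if $J_t=a$, and mean $1/2-\Delta$ otherwise. Assumption 1 holds for every realization of $J$. It suffices to bound the regret $R$ averaged over $J$.

Each construction below supplies Bernoulli$(p)$ variables $M_{t,a}$ for $a<K$, independent of each other and of $J$. Define
$$A_{t,a}=\{J_t=a,\ M_{t,a'}=0\ \text{for all }a'\ne a\},$$
$$B_{t,a}=\{J_t=0,\ M_{t,a}=1,\ M_{t,a'}=0\ \text{for all }a'\ne a\}.$$
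For a fixed $t$, these $2(K-1)$ events are disjoint. Since $Kp\le1/4$, we have $\mathbb P(A_{t,a})\ge p/2$ and $\mathbb P(B_{t,a})\ge\mathbb P(A_{t,a})/2$.

Let $N_a(t)$ be the number of pulls of $a$ in the first $t$ rounds. Both constructions will satisfy
$$\mathbb P(a_t=a,\,N_a(t-1)<n\mid A_{t,a})=\mathbb P(a_t=a,\,N_a(t-1)<n\mid B_{t,a}).\tag{12}$$
We show that (12) implies
$$R\ge\Delta(K-1)n/96.\tag{13}$$

Put $W_a=\sum_t\mathbf 1\{A_{t,a}\}$ and $V_a=\#\{t:J_t=a\}\ge W_a$. Not pulling $a$ on $A_{t,a}$ costs at least $\Delta$, and so does pulling it on $B_{t,a}$. By (12),
$$R\ge\frac\Delta2\sum_t\sum_{a<K}\mathbb P(A_{t,a},\,N_a(t-1)<n)\ge\frac\Delta2\sum_{a<K}\mathbb E\big[W_a\mathbf 1\{N_a(T)<n\}\big].$$
Every pull of $a<K$ with $J_t\ne a$ also costs at least $\Delta$, so
$$R\ge\Delta\sum_{a<K}\mathbb E\big[(n-V_a)_+\mathbf 1\{N_a(T)\ge n\}\big].$$
Combining these bounds and using $W_a\le V_a$ gives
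$$3R\ge\Delta\sum_{a<K}\mathbb E\min\{W_a,(n-V_a)_+\}\ge\Delta\sum_{a<K}\mathbb E[W_a(1-V_a/n)].$$
Independence across $t$ gives $\mathbb E[W_aV_a]\le(1+n/4)\,\mathbb EW_a$. Since $n\ge2$ and $\mathbb EW_a\ge n/8$, each summand is at least $n/32$. This proves (13).

*Part (a).* Use Bernoulli rewards. A network of arm $a<K$ trained on $h$ samples predicts $1/2+\Delta$ wherever $J_t=a$. At each other context, independently, it predicts $1/2+\Delta$ with probability
$$q_h=\min\{1,\ \beta/(2\Delta\sqrt{h+1})\},$$
and $1/2-\Delta$ otherwise. Assumption 2 holds for every $J$. Take
$$n=\Big\lfloor\min\Big\{T/K,\ T^{\frac2{m+2}}\big(\beta/(2\Delta)\big)^{\frac{2m}{m+2}}\Big\}\Big\rfloor\ge4.$$
Then $n/T\le(\beta/(2\Delta\sqrt n))^m$, so $q_h\ge p^{1/m}$ for all $h<n$.

The random choices of the networks at context $t$ are independent and are unseen before round $t$. We may therefore generate them on demand. The $i$th distinct network of $a$ evaluated in round $t$ uses an independent uniform $u_{t,a,i}$, and it predicts $1/2+\Delta$ exactly when $J_t=a$ or $u_{t,a,i}\le q_h$. Set $M_{t,a}=1$ if $u_{t,a,i}\le p^{1/m}$ for all $i\le m$, and $M_{t,a}=0$ otherwise.

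The history before round $t$ is independent of $A_{t,a}$ and of $B_{t,a}$. If $N_a(t-1)<n$, every evaluation of arm $a$ returns $1/2+\Delta$ under either event. The other arms have the same means, and their uniforms have the same conditional law, under both events. Hence (12) holds, and (13) proves (a).

*Part (b).* Put $\eta=2\Delta^2/\beta^2\le1/8$, and let $\zeta_{a,i}(t)$ be independent Bernoulli$(e^{-\eta})$ variables. The $i$th pull of arm $a<K$ carries a vector $\xi\in\{0,1\}^T$ with
$$\xi(t)=\max\{\mathbf 1\{J_t=a\},\ \zeta_{a,i}(t)\}.$$
Fix an injection $\varphi:\{0,1\}^T\to[1/4,1/2]$. If the pull occurs at context $s$, its reward is $1/2\pm\varphi(\xi)$, where the plus sign has probability
$$\frac12+\frac{r_a(s)-1/2}{2\varphi(\xi)}.$$
This reward lies in $[0,1]$, has mean $r_a(s)$, and determines $\xi$.

The routine does not depend on $J$. It predicts $1/2+\Delta$ at context $t$ if all $h$ training samples have $\xi(t)=1$, and $1/2-\Delta$ otherwise. Its expected error is at most
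$$2\Delta e^{-\eta h}\le\frac{2\Delta}{\sqrt{1+2\eta h}}\le\frac{\beta}{\sqrt{h+1}},$$
so Assumption 2 holds. Take
$$n=\big\lfloor\min\{T/K,\ \ln(1+\eta T)/(2\eta)\}\big\rfloor.$$
We have $n\ge2$, because $T\ge4K\ge8$ and $\eta\le1/8$. The inequality $\ln(1+u)\le u/\sqrt{1+u}$ gives $ne^{\eta n}\le T/2$, and hence $pe^{\eta n}\le1$.

Set $M_{t,a}=1$ exactly when $\zeta_{a,1}(t)=\dots=\zeta_{a,n}(t)=1$ and an independent coin of bias $pe^{\eta n}$ lands heads. Under either $A_{t,a}$ or $B_{t,a}$, the first $n$ samples of $a$ have $\xi(t)=1$. Their other coordinates, the vectors of the other arms, and the means in rounds before $t$ have the same joint law under both events.

The two runs can therefore be coupled to agree through the choice of $a_t$, as long as $a$ has been pulled fewer than $n$ times before round $t$. This gives (12), and (13) proves (b). ∎
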